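\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\tr}{\mathrm{tr}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Invariant kernels for continuous symmetry groups achieve optimal, logarithmic distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from signals whose position or orientation is irrelevant calls for features that are exactly invariant and still preserve the distance between optimally aligned inputs. Such features exist for every compact group, but for general continuous symmetries it has been open how much they must distort that distance. We determine the worst-case growth rate for every compact Lie group of positive dimension: at band limit $N$, the optimal distortion is $\Theta(\sqrt{\log N})$, regardless of the number of channels. In particular, every $d$-dimensional representation of the rotation group $SO(3)$ has an invariant kernel with distortion $O(\sqrt{\log d})$, and signals on the sphere require this much. For continuous translations in $m$ dimensions, we obtain the sharp order $\sqrt{m\log(2mN)}$ in both parameters. All the upper bounds follow from one theorem, which controls the distortion by the dimension and covering number of the group. The features are square roots of mixed states associated with each orbit, taken at a small set of bandwidths that depends on the signal.
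\end{abstract}

If a signal is considered equal to all of its rotated copies, how faithfully can a kernel represent the distance between two signals? Let $G$ be a compact group of orthogonal matrices acting on $\R^d$. The natural distance is the one that remains after the best alignment,
$$ d_G(x,y)=\min_{g\in G}|gx-y|. $$
A feature map $\Phi$ from $\R^d$ to a Hilbert space has \textit{distortion} at most $\kappa$ if, for some $\alpha>0$ and all $x,y$,
$$ \alpha\, d_G(x,y)\leq\|\Phi(x)-\Phi(y)\|\leq\kappa\alpha\, d_G(x,y). $$
Its kernel $\langle\Phi(x),\Phi(y)\rangle$ is then invariant in each argument. The infimum of all attainable $\kappa$ is the \textit{Euclidean distortion} $c_2(\R^d/G)$. It controls the loss incurred when Euclidean methods for nearest-neighbor search, clustering, or visualization are applied to data with symmetry \cite{CIM}. Estimating it is a central problem of bilipschitz invariant theory \cite{BDMQV}.

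\subsection*{Limitations of existing invariants}
The distortion is always finite \cite{Zolotov,BDMQV}, and it stays bounded as one adds copies of a fixed representation \cite{Anderson}. General quantitative bounds have been published for discrete groups \cite{MQ,EB}. Among continuous groups, good bounds are available for special actions. For example, the square root of the Gram matrix has distortion $\sqrt2$ for labeled point configurations under the orthogonal group \cite{BD,Derksen}; see \cite{BDMQV} for the other known cases. We have found no published estimate of how the distortion grows with the resolution of a signal that is continuously shifted or rotated. In infinite dimensions it can be infinite, as Das and Rosendal proved for the shift on $\ell^2(\mathbb{Z})$ \cite{DR}.

Two obvious constructions fail. Averaging a smooth kernel over the group \cite{HB} gives smooth features. Even for rotations of the plane, a smooth invariant map has zero derivative at the origin, so its distortion is infinite (compare \cite{CIM}). Replacing the group by a fine grid also gives infinite distortion, because it separates signals that lie on the same orbit.

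\subsection*{Orbits as mixed states}
At bandwidth $\sigma>0$, let $|z\rangle\in L^2(\R^d)$ be the coherent state with wave function $(2/\pi\sigma^2)^{d/4}\exp(-|\cdot-z|^2/\sigma^2)$. These unit vectors have overlaps $\langle z|w\rangle=\exp(-|z-w|^2/2\sigma^2)$. The orbit of $x$ defines a positive operator of trace one,
$$ \hat\rho_{x,\sigma}=\int_G|gx\rangle\langle gx|\,dg, $$
where $dg$ is normalized Haar measure. This is the Fock embedding \cite{McCarty} of the uniform distribution on the orbit. Our basic feature is $\hat\rho_{x,\sigma}^{1/2}$, a unit vector in the space of Hilbert--Schmidt operators. Agarwal, Regev, and Tang used the classical analogue, square roots of Gaussian densities, to embed flat tori \cite{ART}.

A single bandwidth does not handle all distances. We therefore combine bandwidths with invariant weights $w_{t,i}(x)\geq0$:
\begin{equation}\label{feature}
\Phi(x)=Px\;\oplus\bigoplus_{t,\,i}w_{t,i}(x)\,\hat\rho_{x,\,2^{-i}t}^{1/2}.
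\end{equation}
Here $P=\int_G g\,dg$ projects onto the fixed vectors, $t$ runs over the dyadic scales $2^j$ with $j\in\mathbb{Z}$, and $i=0,1,2,\ldots$\,.

\subsection*{Selecting the bandwidths}
Every nonzero block of eq.~\ref{feature} adds to the Lipschitz constant, so the weights must be sparse. As in the measured descent method \cite{KLMN}, we charge each block to the growth of a volume. The natural candidate is the Haar measure of the approximate stabilizer
$$ S_t(x)=\{g\in G:|gx-x|\leq t\}. $$
For a continuous orbit, however, this volume doubles at infinitely many scales, and the total charge diverges.

We remove the divergence by thickening $S_t(x)$ inside the group. Let $\varrho(g,h)$ be the infimum of the operator-norm lengths of paths in $G$ from $g$ to $h$; different components are at infinite distance. The volume of a fixed $\varrho$-neighborhood of $S_t(x)$ can double only finitely many times. Two facts show that this coarser count is enough. First, the directions along the orbit, which the count ignores, can be projected out after a rough alignment. Second, over an arbitrarily long range of scales with little growth, the approximate stabilizer changes by a uniformly small amount.

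Let $\mathcal{N}(G)$ be the least number of unit $\varrho$-balls that cover $G$. With the weights given in SI Appendix, \ref{general-proof}, we obtain a bound that does not involve $d$:

\begin{theorem}\label{general}
For every compact group $G$ of orthogonal matrices, of dimension $m$, the map $\Phi$ has distortion at most
$$ C\sqrt{1+\log\mathcal{N}(G)+m\log(m+1)}, $$
where $C$ is an absolute constant.
\end{theorem}

\subsection*{Translations and rotations}
Let $\mathcal{T}_{m,N}$ be the real trigonometric polynomials on the torus $\mathbb{T}^m=(\R/2\pi\mathbb{Z})^m$ with frequencies in $\{-N,\ldots,N\}^m$, under the normalized $L^2$ norm. The torus acts by translations of arbitrary real size. Applying the Fourier obstruction of Khot and Naor \cite{KN} to a random set of frequencies shows that Theorem \ref{general} is sharp here, including its last term (SI Appendix, \ref{torus-proof}):

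\begin{theorem}\label{torus}
Uniformly in $m,N\geq1$, we have $c_2(\mathcal{T}_{m,N}/\mathbb{T}^m)=\Theta\big(\sqrt{m\log(2mN)}\big)$.
\end{theorem}

Now fix any compact Lie group $\Gamma$ with a bi-invariant Riemannian metric. We say that an orthogonal representation has \textit{band limit} $N$ if every unit vector of the Lie algebra acts with operator norm at most $N$. For $SO(3)$, this allows any number of channels of angular momentum at most $N$, as in a spherical image or an expanded molecular density. The growth rate turns out to be the same for all groups (SI Appendix, \ref{lie-proof}):

\begin{theorem}\label{lie}
For every compact Lie group $\Gamma$ of positive dimension, the worst-case Euclidean distortion at band limit $N\geq2$ is $\Theta_\Gamma(\sqrt{\log N})$. If $\Gamma$ is semisimple, every representation of dimension $d\geq2$ has distortion $O_\Gamma(\sqrt{\log d})$. For $SO(3)$, functions of degree at most $N$ on the sphere attain both orders.
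\end{theorem}

\subsection*{Signals without a band limit}
For smooth signals, the relevant parameter is the smallest distance we wish to resolve. Fix $s>0$, and let $\mathcal{B}_s$ be the real functions on the circle whose Fourier coefficients satisfy $\sum_k(1+|k|)^{2s}|x_k|^2\leq1$. SI Appendix, \ref{smooth-proof}, identifies the best stability that any invariant feature map can have on this class:

\begin{theorem}\label{smooth}
Among translation-invariant, $1$-Lipschitz maps $\Phi$ from $\mathcal{B}_s$ to a Hilbert space, the best constant $\alpha$ such that $\|\Phi(x)-\Phi(y)\|\geq\alpha\,d_{\mathbb{T}}(x,y)$ whenever $d_{\mathbb{T}}(x,y)\geq\epsilon$ is $\Theta_s\big(1/\sqrt{\log(1/\epsilon)}\big)$ as $\epsilon\to0$.
\end{theorem}

\subsection*{Future work}
Our constants are very large, the feature space is infinite-dimensional, and we prove no running-time bound. For translations the kernel has a Fourier series formula (SI Appendix, \ref{formula}), which may be a starting point for efficient computation. The optimal dependence on the dimension of a nonabelian group also remains open.

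\clearpage
\section*{SI Appendix, Materials and Methods}

\subsection{Proofs}

\subsubsection{Theorem \ref{general}}\label{general-proof}
\emph{For every compact group $G$ of orthogonal matrices, of dimension $m$, the map $\Phi$ has distortion at most $C\sqrt{1+\log\mathcal{N}(G)+m\log(m+1)}$.}

The argument has four parts.
\begin{enumerate}
\item Lemmas \ref{exp} and \ref{states} give estimates for the group and the states. They reduce lower bounds on feature distances to tests in Gaussian noise.
\item Lemmas \ref{weights} and \ref{cover} define the weights and describe the approximate stabilizers.
\item Lemmas \ref{net} and \ref{align} align a noisy signal, up to a small group element, with an accuracy that does not depend on $m$.
\item Lemma \ref{separate} turns this alignment into the required tests.
\end{enumerate}
Let $\g$ be the Lie algebra of $G$, an $m$-dimensional space of skew-symmetric matrices. The metric $\varrho$ is bi-invariant, and $\|g-h\|\leq\varrho(g,h)$. Distances between group elements always refer to $\varrho$. We fix
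$$ K=10^8,\qquad M=4000(m+1),\qquad \delta=M^{-4}. $$

\begin{lemma}\label{exp}
Let $\xi,\zeta\in\g$ and $z\in\R^d$.
\begin{enumerate}
\item[(a)] We have $\varrho(e^\xi,e^\zeta)\leq\|\xi-\zeta\|$. If $\|\xi\|,\|\zeta\|\leq\frac12$, then $\|\xi-\zeta\|\leq2\varrho(e^\xi,e^\zeta)$.
\item[(b)] If $\varrho(g,h)\leq1$, then $gh^{-1}$ is the exponential of an element of $\g$ of norm $\varrho(g,h)$.
\item[(c)] If $\|\xi\|\leq1$, then $|e^\xi z-z|\leq|\xi z|\leq2|e^\xi z-z|$, and
\begin{align*}
|e^\xi z-z-\xi z|&\leq\tfrac12\|\xi\|\,|\xi z|\leq\|\xi\|\,|e^\xi z-z|,\\
|e^\xi z-e^\zeta z|&\leq|(\xi-\zeta)z|+\tfrac12\|\xi-\zeta\|\,|\xi z|.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Duhamel's formula, the path $\exp(\zeta+s(\xi-\zeta))$ has speed at most $\|\xi-\zeta\|$. For the second claim, the power series of the logarithm is $2$-Lipschitz on $\{A:\|A-I\|\leq\frac12\}$.

(b) We may take $h=I$. Let $g(s)$ be a path from $I$ to $g$ of length $\lambda<\pi$. It moves every unit vector a spherical distance of at most $\lambda$, so all rotation angles of $g(s)$ are at most $\lambda$. The principal logarithm $\xi(s)$ is therefore continuous, with norm at most $\lambda$. The set of $s$ for which $\xi(s)\in\g$ is closed and contains $0$. It is also open: at such a point $\|\mathrm{ad}\,\xi(s)\|<2\pi$, so $\exp:\g\to G$ is a local diffeomorphism there. Hence $\log g\in\g$. Letting $\lambda$ decrease to $\varrho(I,g)$ and using (a) gives its norm.

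(c) All the estimates follow from $e^\xi z-z=\int_0^1e^{s\xi}\xi z\,ds$ and $\|e^{s\xi}-e^{s\zeta}\|\leq s\|\xi-\zeta\|$.
\end{proof}

Write $\Delta_\sigma(x,y)=\|\hat\rho_{x,\sigma}^{1/2}-\hat\rho_{y,\sigma}^{1/2}\|_2$ for the Hilbert--Schmidt distance between two basic features, and let $Z,Z_1,Z_2,\ldots$ be independent standard Gaussian vectors in $\R^d$. We bound $\Delta_\sigma$ from below by using bounded operators as witnesses, as in \cite{McCarty}.

\begin{lemma}\label{states}
We have $\Delta_\sigma(x,y)\leq\sqrt2\,|x-y|/\sigma$. Moreover, if $f$ is measurable with $|f|\leq1$, and $F(z)=\E f(z+\sigma Z_1,z+\sigma Z_2,z+\sigma Z_3)$, then
$$ \left|\int_G\big(F(gx)-F(gy)\big)\,dg\right|\leq2\Delta_\sigma(x,y). $$
\end{lemma}

\begin{proof}
Define $\hat A_x:L^2(\R^d)\to L^2(G)$ by $(\hat A_x\psi)(g)=\langle gx|\psi\rangle$. Then $\hat A_x^\dagger\hat A_x=\hat\rho_{x,\sigma}$, and
$$ \|\hat A_x-\hat A_y\|_2^2=2-2e^{-|x-y|^2/2\sigma^2}\leq|x-y|^2/\sigma^2. $$
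The first claim follows from the Araki--Yamagami inequality \cite{AY}, which states that $\|(\hat A^\dagger\hat A)^{1/2}-(\hat B^\dagger\hat B)^{1/2}\|_2\leq\sqrt2\,\|\hat A-\hat B\|_2$ for Hilbert--Schmidt operators.

For the second claim, add a fourth sample $z+\sigma Z_4$. The mean $\bar Y$ of the four samples is independent of their residuals, whose law does not depend on $z$. Averaging over the residuals gives $F(z)=\E\bar f(\bar Y)$ for a function $\bar f$ that is independent of $z$ and satisfies $|\bar f|\leq1$. The density of $\bar Y$ is the square of the wave function of $|z\rangle$. Thus $F(z)=\langle z|\hat F|z\rangle$, where $\hat F$ is multiplication by $\bar f$. The integral in the statement equals $\tr[\hat F(\hat a^2-\hat b^2)]$, with $\hat a=\hat\rho_{x,\sigma}^{1/2}$ and $\hat b=\hat\rho_{y,\sigma}^{1/2}$. Apply Cauchy--Schwarz to the two terms of $\hat a^2-\hat b^2=\hat a(\hat a-\hat b)+(\hat a-\hat b)\hat b$.
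\end{proof}

Next we define the weights. Let $U$ be the ball of radius $\delta$ about $I$; it is invariant under inversion and conjugation. Set
$$ V_x(t)=\mathrm{Haar}\big(US_t(x)\big),\qquad
\gamma_x(t)=\sup_{R\geq t}\,\frac tR\log_2\frac{V_x(R)}{V_x(t)},\qquad
L=\log_2\frac1{\mathrm{Haar}(U)}. $$
The function $V_x$ is nondecreasing, takes values in $[2^{-L},1]$, and depends only on the orbit of $x$. It also satisfies $V_x(t)\leq V_y(t+2|x-y|)$. The unit ball of $\g$ can be covered by $(3/\delta)^m$ balls of radius $\delta$, so Lemma \ref{exp} gives
\begin{equation}\label{Lbound}
L\leq\log_2\mathcal{N}(G)+m\log_2(3/\delta).
\end{equation}
Let $w_{t,i}(x)$ be the supremum of those $s\in[0,t/2]$ for which
\begin{equation}\label{admissible}
\log_2\frac{V_x(R+t/2-s)}{V_x(t/2+s)}\geq\frac{4^i}{K^4}\cdot\frac Rt\qquad\text{for some }R\geq t,
\end{equation}
with $w_{t,i}(x)=0$ if there is no such $s$.

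\begin{lemma}\label{weights}
Each weight is invariant and $2$-Lipschitz. It equals $t/2$ whenever $\gamma_x(t)>4^i/K^4$. For every $x$,
$$ \sum_{(t,i):\,w_{t,i}(x)>0}4^i\leq24K^4L. $$
\end{lemma}

\begin{proof}
Invariance is inherited from $V_x$. If $s$ satisfies eq.~\ref{admissible} for $x$, then $s-2|x-y|$ satisfies it for $y$, provided this number is nonnegative. This proves the Lipschitz bound. The second claim follows by taking $s=t/2$.

If $w_{t,i}(x)>0$, then $\log_2[V_x(2R)/V_x(t/2)]\geq4^iR/(K^4t)$ for some $R\geq t$, so $4^i\leq4K^4\gamma_x(t/2)$. The sum over $i$ is thus at most $6K^4\gamma_x(t/2)$. Finally, telescoping over dyadic $t$ gives
$$ \sum_t\gamma_x(t)\leq\sum_{k\geq1}2^{1-k}\sum_t\log_2\frac{V_x(2^kt)}{V_x(t)}\leq\sum_{k\geq1}2^{1-k}kL=4L. $$
\end{proof}

In particular, $\Phi(x)$ has finitely many nonzero blocks. We call $x$ \textit{quiet} at scale $t$ if $\gamma_x(t)<1/(10K)$. In part (b) of the next lemma, the bound does not depend on the number of scales involved. Its proof takes powers and then roots, a standard device for groups without small subgroups \cite{Tao}.

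\begin{lemma}\label{cover}
Fix $x$ and write $S_t=S_t(x)$.
\begin{enumerate}
\item[(a)] For $R\geq t$, there are $g_1=I,g_2,\ldots,g_n\in S_R$, with $n\leq V_x(R+t)/V_x(t)$, such that every element of $S_R$ is within $2\delta$ of some $g_jS_{2t}$.
\item[(b)] Let $t_0\leq t_1$ be dyadic. If $x$ is quiet at every dyadic scale in $[t_0,t_1]$, then every element of $S_{5Kt_1}$ is within $10\delta$ of $S_{2t_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $S_t^{-1}=S_t$ and $S_sS_t\subseteq S_{s+t}$ throughout.

(a) Starting with $I$, choose a maximal family $g_j\in S_R$ for which the sets $g_jUS_t$ are disjoint. They all lie in $US_{R+t}$, which bounds $n$. By maximality, each $g\in S_R$ belongs to some $g_jUS_tS_tU\subseteq U^2g_jS_{2t}$.

(b) At a quiet scale $t$, we have $V_x(5Kt+t)<2V_x(t)$. By (a),
\begin{equation}\label{step}
\text{every element of }S_{5Kt}\text{ is within }2\delta\text{ of }S_{2t}.
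\end{equation}
Put $S=S_{2t_0}$. We show by induction on dyadic $t\in[t_0,t_1]$ that every element of $S_{2t}$ is within $8\delta$ of $S$. Together with eq.~\ref{step}, this puts every element of $S_{5Kt}$ within $10\delta$ of $S$, which is the claim when $t=t_1$.

The case $t=t_0$ is trivial. Assume the statement for $t$, and let $g\in S_{4t}$. Then $g=e^\xi h$ with $\|\xi\|\leq10\delta$ and $h\in S$. Since $e^\xi\in S_{6t}$, we have $e^{4\xi}\in S_{24t}$, so $e^{4\xi}$ is also within $10\delta$ of some $h'\in S$. As $\varrho(I,h')\leq50\delta$, Lemma \ref{exp} gives $h'=e^{4\zeta}$ with $\|4\xi-4\zeta\|\leq20\delta$. Therefore
$$ \varrho(e^\xi,e^\zeta)\leq5\delta,\qquad |e^\zeta x-x|\leq|\zeta x|\leq\tfrac12|h'x-x|\leq t_0. $$
It follows that $g$ is within $5\delta$ of $e^\zeta h\in S_{3t_0}$. By eq.~\ref{step} at scale $t_0$, it is within $7\delta$ of $S$. This proves the statement for $2t$.
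\end{proof}

We also need a Gaussian version of Le Cam's local entropy bound \cite{LeCam}.

\begin{lemma}\label{net}
Let $A$ be a nonempty compact subset of a Euclidean space, and let $\tau>0$ and $b\geq1$. Suppose that for all $z\in A$ and $R\geq\tau$, the set $A\cap B(z,R)$ can be covered by at most $e^{bR/\tau}$ sets of diameter at most $\tau$. Then there is a measurable map $a$ into $A$, with finite range, such that for all $z\in A$,
$$ \mathbb{P}\big(|a(z+\sigma Z)-z|>100(\tau+b\sigma^2/\tau)\big)\leq10^{-4}. $$
\end{lemma}

\begin{proof}
Let $A_0\subseteq A$ be maximal with pairwise distances greater than $\tau$, and let $a$ return a nearest point of $A_0$, breaking ties in a fixed order. Choose $z_0\in A_0$ with $|z_0-z|\leq\tau$. Suppose $a(z+\sigma Z)=p$, where $s=|p-z|\geq2\tau$. Then $2\sigma\langle Z,p-z_0\rangle\geq s^2-\tau^2$. Since $|p-z_0|\leq s+\tau$, this event has probability at most $e^{-s^2/32\sigma^2}$.

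Put $s_0=100(\tau+b\sigma^2/\tau)$ and $\lambda=bs_0/\tau$, so that $\lambda\geq100$ and $s_0^2/\sigma^2\geq100\lambda$. For $k\geq1$, at most $e^{2k\lambda}$ points of $A_0$ have $ks_0<|p-z|\leq(k+1)s_0$. The total probability is at most $\sum_{k\geq1}e^{2k\lambda-3k^2\lambda}<10^{-4}$.
\end{proof}

Applied directly to an orbit, this bound loses a factor of $m$. A second sample removes the loss in the directions transverse to the orbit.

\begin{lemma}\label{align}
Let $A$ be a union of one or two orbits. Suppose that $\gamma\geq1$, that $\gamma_z(t)\leq\gamma$ for all $z\in A$, and that $\sigma\leq t/\sqrt\gamma$. There is a measurable estimator $a=a(Y_1,Y_2)\in A$, with finite range, having the following property. If $z\in A$ and $Y_j=z+\sigma Z_j$, then with probability at least $1-2\cdot10^{-4}$,
$$ |a-z|\leq2Mt\quad\text{and}\quad|ua-z|\leq1500t\quad\text{for some }u\in G\text{ with }\varrho(I,u)\leq2M^{-2}. $$
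\end{lemma}

\begin{proof}
\textit{Covering the orbits.} Let $p\in\R^d$ and $R\geq t$. For each orbit in $A$ that meets $B(p,R)$, choose a point of the intersection and apply Lemma \ref{cover}(a) to it with radius $2R$. This gives at most $2\cdot2^{3\gamma R/t}\leq e^{3\gamma R/t}$ points $z_j\in B(p,3R)$ such that every $q\in A\cap B(p,R)$ satisfies
\begin{equation}\label{sheets}
|q-e^\zeta z_j|\leq2t,\qquad\|\zeta\|\leq2\delta,\qquad|e^\zeta z_j-z_j|\leq6R
\end{equation}
for some $j$ and some $\zeta\in\g$. The last inequality follows from the first, since $|q-z_j|\leq4R$.

\textit{The first sample.} By Lemma \ref{exp}(c), the parameters in eq.~\ref{sheets} satisfy $|\zeta z_j|\leq12R$. Give $\g$ the norm $|\zeta z_j|+6R\|\zeta\|$. In this norm the parameters lie in a ball of radius $18R$, and $\zeta\mapsto e^\zeta z_j$ is $1$-Lipschitz on them. They have a $t$-net of size at most $(1+36R/t)^m$. Hence $A\cap B(p,R)$ is covered by at most $e^{(3\gamma+36m)R/t}$ balls of radius $3t$. Lemma \ref{net}, with $\tau=6t$ and $b=18\gamma+216m$, produces a point $p=p(Y_1)\in A$ such that
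$$ |p-z|\leq100(9+36m)t\leq Mt $$
except with probability $10^{-4}$. From now on, condition on $Y_1$ and set $A'=A\cap B(p,Mt)$.

\textit{Removing the long tangent directions.} By John's theorem, $\g$ has a Euclidean norm lying between $\|\cdot\|$ and $\sqrt m\,\|\cdot\|$. Using it, take the singular value decomposition of $\xi\mapsto\xi p$. Let $T\subseteq\R^d$ be spanned by the left singular vectors with singular value at least $M^3t$, and let $\Pi$ project onto $T^\perp$. Every $w\in T$ can be written as $\xi p$ with $\|\xi\|\leq|w|/(M^3t)$. Also,
\begin{equation}\label{short}
\|\zeta\|\leq2\delta\quad\Longrightarrow\quad|\Pi\zeta p|\leq2\delta\sqrt m\,M^3t\leq t/4.
\end{equation}
Take any $q,c\in A'$, and write $(I-\Pi)(c-q)=\xi p$ with $\|\xi\|\leq2M^{-2}$. Then $|\xi(q-p)|\leq2t/M$ and $|\xi q|\leq3Mt$. By Lemma \ref{exp}(c), $e^\xi q$ is within $5t/M\leq t$ of $q+\xi p=c+\Pi(q-c)$. Consequently,
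\begin{equation}\label{slide}
|e^\xi q-c|\leq|\Pi(q-c)|+t,\qquad|\Pi(e^\xi q-q)|\leq t.
\end{equation}

\textit{The second sample.} Fix $c\in A'$ and $8t\leq R\leq2Mt$. If $q\in A'$ and $|\Pi(q-c)|\leq R$, then the point $e^\xi q$ of eq.~\ref{slide} lies in $A\cap B(c,2R)$. Apply eq.~\ref{sheets} to this ball. We obtain at most $e^{6\gamma R/t}$ points $z_j$, independent of $q$, such that $e^\xi q$ is within $2t$ of some $e^\zeta z_j$. Here $|z_j-p|\leq13Mt$ and $|e^\zeta z_j-z_j|\leq24Mt$. By eq.~\ref{short} and Lemma \ref{exp}(c),
$$ |\Pi(e^\zeta z_j-z_j)|\leq t/4+2\delta\cdot13Mt+2\delta\cdot24Mt\leq t. $$
Thus $|\Pi q-\Pi z_j|\leq4t$. We have covered $\Pi A'\cap B(\Pi c,R)$ by at most $e^{6\gamma R/t}$ balls of radius $4t$. The same bound holds for larger $R$, because $A'$ has diameter at most $2Mt$.

Apply Lemma \ref{net} in $T^\perp$ to $\Pi A'$ and $\Pi Y_2$, with $\tau=8t$ and $b=48\gamma$. Let $a\in A'$ be a fixed preimage of the estimate. If $z\in A'$, then $|\Pi(a-z)|\leq1400t$ except with probability $10^{-4}$. Taking $q=a$ and $c=z$ in eq.~\ref{slide} completes the proof.
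\end{proof}

\begin{lemma}\label{separate}
Suppose $r=|x-y|=d_G(x,y)>0$. Put $v=y-x$, and let $t_0$ be the dyadic scale with $Kt_0\leq r<2Kt_0$.
\begin{enumerate}
\item[(a)] If $\gamma\geq\max\{1,\gamma_x(t_0),\gamma_y(t_0)\}$ and $\sigma\leq t_0/\sqrt\gamma$, then $\Delta_\sigma(x,y)\geq\frac12$.
\item[(b)] If $y$ is quiet at $t_0$ and $g$ is within $3M^{-2}$ of $S_{2t_0}(x)$, then $|gv-v|\leq10^{-3}r$.
\item[(c)] If $\sigma\geq12r$ is dyadic and both points are quiet at every dyadic scale in $[t_0,\sigma]$, then $\Delta_\sigma(x,y)\geq r/(8\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma \ref{align} to $A=Gx\cup Gy$ at scale $t_0$. Since $1500t_0<r$, a successful estimate lies on the same orbit as the true signal. Let $f=1$ when $a\in Gx$ and $f=-1$ otherwise. Then $F\geq\frac12$ on $Gx$ and $F\leq-\frac12$ on $Gy$, and Lemma \ref{states} applies.

(b) The function $g\mapsto|gx-y|$ is minimal at $I$, so $v\perp\g x$. Skew symmetry then gives $v\perp\g y$. Let $h\in S_{2t_0}(x)$. We have $|hy-y|\leq2t_0+2r\leq5Kt_0$. By eq.~\ref{step} for $y$, we can write $h=e^\xi k$ with $\|\xi\|\leq2\delta$ and $k\in S_{2t_0}(y)$. It follows that $|e^\xi y-y|\leq4t_0+2r\leq3r$, and Lemma \ref{exp}(c) gives $|\langle e^\xi y-y,v\rangle|\leq6\delta r^2$. Now
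$$ hv-v=(e^\xi y-y)+e^\xi(ky-y)-(hx-x), $$
so
$$ |hv-v|^2=-2\langle hv-v,v\rangle\leq12\delta r^2+8t_0r\leq9\cdot10^{-8}r^2. $$
Replacing $h$ by $g$ adds at most $3M^{-2}r$ to $|hv-v|$, which proves the claim.

(c) Apply Lemma \ref{align} to $A=Gx$, with $t=\sigma$ and $\gamma=1$. For each possible value of $a$, fix $g_a\in G$ with $a=g_ax$, and let $n_a=g_av/r$. Our test is
$$ f(Y_1,Y_2,Y_3)=\mathrm{sign}\,\langle Y_3-a,n_a\rangle. $$
Fix $g\in G$, and put $z=gx$, $n=gv/r$, and $Y_j=z+\sigma Z_j$. We first show that $f$ usually equals $\mathrm{sign}\,\langle Z_3,n\rangle$.

Suppose the estimator succeeds, and let $k=g_a^{-1}g$. Then $|kx-x|\leq2M\sigma$, and $k$ is within $2M^{-2}$ of $g_a^{-1}u^{-1}g\in S_{1500\sigma}(x)$. By Lemma \ref{cover}(b), $k=e^\xi h$ with $\|\xi\|\leq3M^{-2}$ and $h\in S_{2t_0}(x)$. Part (b) of the present lemma gives $|n_a-n|\leq10^{-3}$. Since $|e^\xi x-x|\leq3M\sigma$ and $v\perp\g x$, Lemma \ref{exp}(c) also gives
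$$ |\langle z-a,n_a\rangle|=\frac{|\langle kx-x,v\rangle|}{r}\leq2t_0+\frac{9\sigma}{M}\leq0.003\,\sigma. $$
The vector $Z_3$ is independent of $a$. This offset therefore changes the sign of $\sigma\langle Z_3,n_a\rangle$ with probability at most $0.003/\sqrt{2\pi}$. Replacing $n_a$ by $n$ changes the sign with probability at most $|n_a-n|/2$. Including the failure of the estimator, we conclude that
$$ \mathbb{P}\big(f\neq\mathrm{sign}\,\langle Z_3,n\rangle\big)\leq0.002. $$

Let $W=\langle Z_1+Z_2+Z_3,n\rangle$, so that $\E W^2=3$. Differentiating the Gaussian density and using Cauchy--Schwarz,
$$ \sigma\,\partial_nF(z)=\E[fW]\geq\sqrt{2/\pi}-2\sqrt{3\cdot0.002}\geq\tfrac12. $$
Differentiating twice gives $|\partial_n^2F|\leq\E|W^2-3|/\sigma^2\leq6/\sigma^2$ everywhere. Since $gy=z+rn$, Taylor's theorem yields
$$ F(gy)-F(gx)\geq\frac r{2\sigma}-\frac{3r^2}{\sigma^2}\geq\frac r{4\sigma}. $$
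The test $f$ does not depend on $g$, so we may integrate over $G$ and apply Lemma \ref{states}.
\end{proof}

These lemmas give both Lipschitz bounds for $\Phi$.

\begin{proof} (Theorem \ref{general})
The map $\Phi$ is invariant, so we may assume $r=|x-y|=d_G(x,y)>0$.

\textit{Upper bound.} By Lemmas \ref{states} and \ref{weights}, block $(t,i)$ has Lipschitz constant at most $2+(t/2)\sqrt2/(2^{-i}t)\leq3\cdot2^i$. Only blocks that are nonzero at $x$ or at $y$ contribute. Hence
$$ \|\Phi(x)-\Phi(y)\|^2\leq(1+432K^4L)\,r^2. $$

\textit{Lower bound.} For unit vectors $a,b$ and numbers $\alpha\geq\beta\geq0$, we have
$$ \alpha\|a-b\|\leq\|\alpha a-\beta b\|+(\alpha-\beta)\leq2\|\alpha a-\beta b\|. $$
By Lemma \ref{weights}, it follows that
\begin{equation}\label{block}
\max\{\gamma_x(t),\gamma_y(t)\}>\frac{4^i}{K^4}\quad\Longrightarrow\quad\|\Phi(x)-\Phi(y)\|\geq\frac t4\,\Delta_{2^{-i}t}(x,y).
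\end{equation}
Take $v$ and $t_0$ as in Lemma \ref{separate}. Let $t_*$ be the least dyadic scale $t\geq t_0$ at which at least one of $x,y$ is not quiet, with $t_*=\infty$ if there is none. There are three cases.

Suppose $t_*<24r$, so that $t_*<48Kt_0$. Put $\gamma_*=\max\{\gamma_x(t_*),\gamma_y(t_*)\}\geq1/(10K)$, and let $i\geq0$ be the largest integer with $4^i<K^4\gamma_*$. Then
$$ 2^{-i}t_*\leq\frac{96\,t_0}{K\sqrt{\gamma_*}}\leq\frac{t_0}{\sqrt{10K\gamma_*}}. $$
Either $t_*=t_0$ or both points are quiet at $t_0$. In both situations, Lemma \ref{separate}(a) applies with $\gamma=10K\gamma_*$. By eq.~\ref{block}, the feature distance is at least $t_*/8\geq r/(16K)$.

Suppose $24r\leq t_*<\infty$. Lemma \ref{separate}(c) applies with $\sigma=t_*/2$. By eq.~\ref{block} with $i=1$, the feature distance is at least $r/16$.

Finally, suppose $t_*=\infty$. Since $G=S_t(x)$ for large $t$, Lemma \ref{cover}(b) puts every element of $G$ within $10\delta$ of $S_{2t_0}(x)$. Averaging Lemma \ref{separate}(b) over $G$ gives $|Pv-v|\leq10^{-3}r$. The first block of $\Phi$ then contributes at least $r/2$.

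The distortion is therefore at most $16K\sqrt{1+432K^4L}$, and eq.~\ref{Lbound} gives the stated bound.
\end{proof}

\subsubsection{Theorem \ref{torus}}\label{torus-proof}
\emph{Uniformly in $m,N\geq1$, we have $c_2(\mathcal{T}_{m,N}/\mathbb{T}^m)=\Theta\big(\sqrt{m\log(2mN)}\big)$.}

Write $\Lambda=m\log(2mN)$ and $G=\mathbb{T}^m$. All our lower bounds come from the following lemma. It applies the Fourier argument for flat tori in \cite{KN} to the phases of a signal. Flat tori are also the obstruction used in \cite{DR}.

\begin{lemma}\label{obstruction}
Suppose $\Lambda$ exceeds a suitable absolute constant. Let $\Psi$ be a translation-invariant, $1$-Lipschitz map from the mean-zero unit vectors of $\mathcal{T}_{m,N}$ to a Hilbert space. Then there are two such vectors with $d_G(x,y)\geq\frac12$ and $\|\Psi(x)-\Psi(y)\|\leq C/\sqrt\Lambda$.
\end{lemma}

\begin{proof}
Let $J=\lceil50\Lambda\rceil$ and $n=\lfloor c\Lambda\rfloor$, where $c>0$ is a small absolute constant. We first find frequencies $k_1,\ldots,k_J\in\{-N,\ldots,N\}^m$ with no short relation:
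\begin{equation}\label{norelation}
\sum_ja_jk_j\neq0\qquad\text{for all }a\in\mathbb{Z}^J\text{ with }0<|a|^2\leq n.
\end{equation}
Choose them independently and uniformly. Fix a vector $a$ with $s\geq1$ nonzero entries. The $m$ coordinates of $\sum_ja_jk_j$ are independent, and each vanishes with the same probability $p\leq1/(2N+1)$.

We also have $p\leq C/\sqrt s$. Indeed, by Hoeffding's inequality, at least $s/3$ of the summands in a given coordinate are nonzero, except with probability $e^{-2s/9}$. Given their absolute values, their signs are independent and uniform. A sum of $\ell$ nonzero numbers with such signs vanishes with probability at most $\binom{\ell}{\lfloor\ell/2\rfloor}2^{-\ell}\leq\ell^{-1/2}$ \cite{Erdos}.

For $s\geq\sqrt m$, the two bounds on $p$ imply $p^m\leq e^{-c'\Lambda}$ with an absolute $c'>0$. Every vector in eq.~\ref{norelation} has $\sum_j|a_j|\leq n$, so there are at most $\binom{2J+n}{n}\leq(300/c)^{c\Lambda}$ of them. For small $c$, these vectors contribute a failure probability of at most $e^{-c'\Lambda/2}$.

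For $s<\sqrt m$, put $X=m\log(2N+1)$, so that $m\leq X$ and $\Lambda\leq2X^2$. There are at most $(1+2Jn)^{\sqrt m}=\exp(O(\sqrt X\log X))$ such vectors, and each is a relation with probability at most $e^{-X}$. Both contributions tend to zero as $\Lambda$ grows, which proves eq.~\ref{norelation}.

Since $n\geq2$, the frequencies $\pm k_j$ are nonzero and distinct. For $\theta\in\mathbb{T}^J$, the signal
$$ x_\theta(q)=\sqr``````latex
% (continuing from the interrupted display)
$$ x_\theta(q)=\sqrt{2/J}\,\sum_{j=1}^J\cos(k_j\cdot q+\theta_j) $$
is therefore a mean-zero unit vector. Let $\phi(\theta)=\Psi(x_\theta)$, with Fourier coefficients $\phi_a$ in the complexified Hilbert space. A translation by $\xi$ adds $k_j\cdot\xi$ to $\theta_j$. By invariance and eq.~\ref{norelation}, $\phi_a=0$ whenever $0<|a|^2\leq n$. In each of its $J$ variables, $\phi$ has Lipschitz constant at most $J^{-1/2}$. Parseval's identity for difference quotients then gives $\sum_a|a|^2\|\phi_a\|^2\leq1$. For independent uniform $\theta,\theta'$, we obtain
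\begin{equation}\label{poincare}
\E\|\phi(\theta)-\phi(\theta')\|^2=2\sum_{a\neq0}\|\phi_a\|^2\leq2/n.
\end{equation}

It remains to show that these signals are often far apart. For a fixed translation $g$, the quantity $|gx_\theta-x_{\theta'}|^2$ is an average of $J$ independent variables in $[0,4]$, each of mean $2$. By Hoeffding's inequality, it is less than $1$ with probability at most $e^{-J/8}$. A regular grid of $(16mN)^m\leq e^{4\Lambda}$ translations approximates every translation to within $\pi/16$ in operator norm. Thus $d_G(x_\theta,x_{\theta'})\geq\frac12$ with probability at least $1-e^{4\Lambda-J/8}\geq\frac12$. By eq.~\ref{poincare}, some pair in this event has feature distance at most $2/\sqrt n$.
\end{proof}

\begin{proof} (Theorem \ref{torus})
The generator of translation by $\xi$ has operator norm at most $mN\max_j|\xi_j|$. A regular grid therefore gives $\mathcal{N}(G)\leq(4mN)^m$, and Theorem \ref{general} supplies the upper bound. For large $\Lambda$, rescale any embedding to be $1$-Lipschitz and apply Lemma \ref{obstruction}. For bounded $\Lambda$, the lower bound holds because distortion is at least one.
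\end{proof}

\subsubsection{Theorem \ref{lie}}\label{lie-proof}
\emph{For every compact Lie group $\Gamma$ of positive dimension, the worst-case Euclidean distortion at band limit $N\geq2$ is $\Theta_\Gamma(\sqrt{\log N})$. If $\Gamma$ is semisimple, every representation of dimension $d\geq2$ has distortion $O_\Gamma(\sqrt{\log d})$. For $SO(3)$, functions of degree at most $N$ on the sphere attain both orders.}

For the lower bounds, we add a large reference signal that forces every good alignment to lie near a circle subgroup. This is a direct form of the reduction to stabilizers used in \cite{BDMQV}.

\begin{lemma}\label{pin}
Let $E_0\oplus E_1$ be an orthogonal sum of representations of $\Gamma$. Suppose that some $x_0\in E_0$ has a circle $H$ as its stabilizer, and that $E_1$ contains orthogonal planes on which $H$ acts with frequencies $b,2b,\ldots,nb$, where $b\neq0$. Then $c_2((E_0\oplus E_1)/\Gamma)\geq c\sqrt{\log n}$.
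\end{lemma}

\begin{proof}
We may assume $n$ is large. Identify the sum of these planes with the mean-zero part of $\mathcal{T}_{1,n}$; the $H$-orbits become translation orbits. By compactness, there is $\lambda>0$ such that every $g\in\Gamma$ with $\lambda|gx_0-x_0|\leq2$ acts within $\frac14$, in operator norm, of an element of $H$.

For unit vectors $x,y$ in the sum of the planes, an optimal alignment of $\lambda x_0+x$ with $\lambda x_0+y$ satisfies this condition. Hence
$$ d_\Gamma(\lambda x_0+x,\lambda x_0+y)\geq d_H(x,y)-\tfrac14. $$
Given a $1$-Lipschitz, $\Gamma$-invariant map $\Phi$, apply Lemma \ref{obstruction} to $\Psi(x)=\Phi(\lambda x_0+x)$. We obtain two points at orbit distance at least $\frac14$ whose features are within $C/\sqrt{\log n}$.
\end{proof}

\begin{proof} (Theorem \ref{lie})
Let $G$ be the image of a representation with band limit $N$. The representation is $N$-Lipschitz from the Riemannian distance on $\Gamma$ to $\varrho$. Thus $\mathcal{N}(G)\leq C_\Gamma N^{\dim\Gamma}$, and Theorem \ref{general} gives distortion $O_\Gamma(\sqrt{\log N})$.

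For the matching lower bound, choose a circle subgroup $H\subseteq\Gamma$. Every closed subgroup of a compact Lie group is the stabilizer of a vector in some finite-dimensional orthogonal representation \cite{Mostow}. This provides $E_0$ and $x_0$. In a faithful unitary representation $V$ of $\Gamma$, choose an $H$-eigenvector $e$ with frequency $b\neq0$. Let $E_1=\bigoplus_{k=1}^nV^{\otimes k}$, viewed as a real space. The planes $\mathbb{C}e^{\otimes k}$ have frequencies $kb$, and $E_0\oplus E_1$ has band limit $C_\Gamma n$. For large $N$, apply Lemma \ref{pin} with $n=\lfloor N/C_\Gamma\rfloor$. Bounded $N$ affects only the constant.

If $\Gamma$ is semisimple, its Lie algebra is spanned by the standard generators of finitely many copies of $\mathfrak{su}(2)$, one for each positive root. In a representation of dimension $d$, these generators have norm at most $(d-1)/2$. The representation therefore has band limit $C_\Gamma d$, which proves the second claim.

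On the sphere, functions of degree at most $N$ form a representation of $SO(3)$ with band limit $N$ and dimension $d=(N+1)^2$. Let $E_0$ consist of the harmonics of degree at most one, and $E_1$ of the others. The coordinate function $x_0(q)=q_3$ has the rotations about the third axis as its stabilizer. The real and imaginary parts of $(q_1+\sqrt{-1}\,q_2)^{2k}$, for $1\leq k\leq N/2$, span orthogonal planes in $E_1$ with frequencies $2k$. Lemma \ref{pin} gives the last claim.
\end{proof}

\subsubsection{Theorem \ref{smooth}}\label{smooth-proof}
\emph{Among translation-invariant, $1$-Lipschitz maps from $\mathcal{B}_s$ to a Hilbert space, the best lower Lipschitz constant on pairs at orbit distance at least $\epsilon$ is $\Theta_s\big(1/\sqrt{\log(1/\epsilon)}\big)$ as $\epsilon\to0$.}

\begin{proof}
Truncate the Fourier series at $N=\lceil(4/\epsilon)^{1/s}\rceil$. This operation is $1$-Lipschitz, commutes with translations, and moves each element of $\mathcal{B}_s$ by at most $\epsilon/4$. It therefore retains at least half of every orbit distance that is at least $\epsilon$. Composing it with the embedding of Theorem \ref{torus}, rescaled to be $1$-Lipschitz, gives $\alpha\geq c/\sqrt{\log(2N)}$.

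Conversely, take $N=\lfloor(2\epsilon)^{-1/s}\rfloor-1$ and $\beta=(1+N)^{-s}\geq2\epsilon$. Then $\beta x\in\mathcal{B}_s$ for every unit vector $x\in\mathcal{T}_{1,N}$. For any admissible $\Phi$, apply Lemma \ref{obstruction} to $\Psi(x)=\Phi(\beta x)/\beta$. It gives a pair in $\mathcal{B}_s$ at orbit distance at least $\beta/2\geq\epsilon$, with feature distance at most $C\beta/\sqrt{\log(2N)}$. Hence $\alpha\leq2C/\sqrt{\log(2N)}$.
\end{proof}

\subsection{Notational conventions}
We write $|z|$ for the Euclidean norm and $B(z,R)$ for the closed Euclidean ball. For matrices, $\|\cdot\|$ is the operator norm; for features, it is the Hilbert space norm. The Hilbert--Schmidt norm is $\|\hat A\|_2=\tr(\hat A^\dagger\hat A)^{1/2}$, and $|z\rangle\langle z|$ is the orthogonal projection onto the coherent state at $z$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences, unless they are defined otherwise. A subscript on a constant or on an asymptotic symbol indicates an allowed dependence.

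\subsection{The kernel for translations}\label{formula}
For a torus, the operator square roots can be written explicitly. The group acts unitarily on $L^2(\R^d)$, taking $|x\rangle$ to $|gx\rangle$. Let $\hat P_\chi$ project onto the subspace with character $\chi$, and put
$$ b_\chi(x,y)=\langle x|\hat P_\chi|y\rangle=\int_G\overline{\chi(g)}\,e^{-|x-gy|^2/2\sigma^2}\,dg. $$
Averaging over $G$ removes the terms between different characters, so that $\hat\rho_{x,\sigma}=\sum_\chi\hat P_\chi|x\rangle\langle x|\hat P_\chi$. The summands have rank at most one and orthogonal ranges. Taking their square roots separately gives
$$ \tr\big(\hat\rho_{x,\sigma}^{1/2}\hat\rho_{y,\sigma}^{1/2}\big)=\sum_\chi\frac{|b_\chi(x,y)|^2}{\sqrt{b_\chi(x,x)\,b_\chi(y,y)}}, $$
where terms with zero denominator are omitted. By Lemma \ref{weights} and eq.~\ref{Lbound}, the kernel on $\mathcal{T}_{m,N}$ is $\langle Px,Py\rangle$ plus a weighted sum of this expression over $O(m\log(2mN))$ bandwidths.

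\end{document}
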